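# The critical condition number of descent Polak–Ribière methods and the effect of a modified secant equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Livieris and Pintelas stated that their modified spectral Polak–Ribière method converges globally under the Wolfe conditions for every descent parameter $C>1/4$. We examine how much of this statement holds for smooth strongly convex functions with condition number $\kappa>1$. When the standard secant equation is used, a sufficiently accurate Wolfe line search guarantees convergence if and only if $C<4\kappa/(\kappa+1)^2$. We also find the sharp asymptotics of the required accuracy near this threshold. The modified secant equation strictly lowers the critical condition number for every $C\in(1/4,1)$. As $C\uparrow1$, it falls, to leading order, from $1+2\sqrt{1-C}$ to $1+\frac43(1-C)$. Finally, on every strictly convex quadratic whose condition number exceeds a constant depending only on $C$, suitably chosen strong Wolfe steps of any prescribed accuracy lead to a nonstationary limit from an open set of starting points.

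*Keywords:* Spectral conjugate gradient methods; Sufficient descent property; Modified secant equation; Wolfe line search; Nonconvergence

## 1. Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$. A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k .$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $[\,\cdot\,]_+=\max\{\cdot,0\}$.

The Polak–Ribière choice $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$ converges on strongly convex functions under exact line searches [1], but it can fail on nonconvex functions [2]. Gilbert and Nocedal [3] proved that its positive part converges under the Wolfe conditions if the level set is bounded and the directions satisfy sufficient descent. Hager and Zhang [4] enforced sufficient descent by adding a term to the Hestenes–Stiefel formula. This device was transferred to the Polak–Ribière formula in [5,6], and Yuan [7] considered the nonnegative version

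$$\beta^{\rm DPR+}_{k+1}=\left[\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-C\frac{\|y_k\|^2}{\|g_k\|^4}g_{k+1}^Td_k\right]_+,\qquad C>\frac14 .\tag{1.2}$$

The original convergence proofs for these formulas assume stepsizes bounded away from zero; see [7,8]. Li et al. [8] removed this assumption by changing the line search. Livieris and Pintelas [9] combined (1.2) with spectral scaling [10] and the modified secant equation of [11,12]. They proved global convergence of a Perry-type method. They then stated, without a separate proof, that the Polak–Ribière version, MSPR, also converges under the ordinary Wolfe conditions [9, Theorem 3.2].

Among negative results, the closest to ours is the example of Dai and Yuan [13] (see also [14]), in which inexact steps make the directions of the conjugate descent method grow exponentially. Das Gupta et al. [15] used interpolation conditions to study worst-case rates of conjugate gradient methods with exact searches. Recent counterexamples under the strong Wolfe conditions concern BFGS and Hestenes–Stiefel on nonconvex functions [16] and DFP on uniformly convex functions [17]. To our knowledge, no threshold in the condition number has been obtained for (1.2) or MSPR.

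In this work we show that the convergence of (1.2) is governed by Kantorovich's constant $4\kappa/(\kappa+1)^2$. Define

$$\kappa_C=\frac{1+\sqrt{1-C}}{1-\sqrt{1-C}}\quad(C<1),\qquad \kappa_C=1\quad(C\ge1).$$

If $1<\kappa<\kappa_C$, a sufficiently accurate Wolfe search gives linear convergence on all strongly convex functions with condition number $\kappa$. For every other $\kappa>1$ and every positive tolerance, there is such a function of two variables on which some strong Wolfe run converges to a nonstationary point. Note that $\kappa_C<7+4\sqrt3<14$ for all admissible $C$.

The same examples disprove the MSPR case of [9, Theorem 3.2]. They do not concern the Perry-type method of that paper. We show further that, for $C<1$, the modified secant equation makes the threshold strictly smaller. For the value $C=1/2$ used in [9], it falls from $3+2\sqrt2$ to at most $4$.

Section 2 describes the methods and reduces an iteration to a few scalars. Section 3 proves convergence below the thresholds. Section 4 constructs the examples, including the quadratic ones, and Section 5 gives our conclusions.

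## 2. Modified spectral Polak–Ribière conjugate gradient method

We take the free vector in the modified secant equation to be $s_k$, as in the experiments of [9]. Thus

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad 
z_k=\begin{cases}y_k+[\theta_k]_+\,s_k/\|s_k\|^2,&\|s_k\|\le1,\\ y_k,&\text{otherwise.}\end{cases}\tag{2.1}$$

With $\delta_0=1$ and $\delta_{k+1}=s_k^Tz_k/\|s_k\|^2$, the MSPR direction [9, (1.4) and (3.19)] is

$$d_{k+1}=-\frac{g_{k+1}}{\delta_{k+1}}+\left[\frac{\delta_k\,g_{k+1}^Tz_k}{\delta_{k+1}\|g_k\|^2}-\frac{C\delta_k^2\|z_k\|^2}{\delta_{k+1}\|g_k\|^4}g_{k+1}^Td_k\right]_+d_k .$$

In terms of $p_k=\delta_kd_k$, the spectral parameter cancels:

$$p_{k+1}=-g_{k+1}+\left[\frac{g_{k+1}^Tz_k}{\|g_k\|^2}-C\frac{\|z_k\|^2}{\|g_k\|^4}g_{k+1}^Tp_k\right]_+p_k .\tag{2.2}$$

**Algorithm 2.1** (*MSPR*).

Step 1: Choose $x_0$, $C>1/4$ and $0<\sigma_1<\sigma_2<1$. Set $p_0=-g_0$ and $k=0$.

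Step 2: If $g_k=0$, stop.

Step 3: Choose a positive multiple $s_k$ of $p_k$ such that $x_{k+1}=x_k+s_k$ satisfies

$$f_{k+1}-f_k\le\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{2.3}$$

Step 4: Compute $p_{k+1}$ from (2.1) and (2.2), increase $k$ by one and go to Step 2.

**Remarks.** Taking $z_k=y_k$ throughout gives the method (1.2), which we call DPR+. On quadratics $\theta_k=0$, so the two methods coincide. A *run* is a sequence generated by any admissible choice of steps.

The following property is known [4–7].

**Lemma 2.1.** *For any vectors $z_k$, the ratio $r_k=-g_k^Tp_k/\|g_k\|^2$ is at least $1-1/(4C)$.*

**Proof.** We have $r_0=1$, and $r_{k+1}=1$ if the bracket in (2.2) vanishes. Otherwise put $v=(g_{k+1}^Tp_k)z_k/\|g_k\|^2$. Then $g_{k+1}^Tp_{k+1}+\|g_{k+1}\|^2=g_{k+1}^Tv-C\|v\|^2\le\|g_{k+1}\|^2/(4C)$. □

Convergence will depend on an *upper* bound for $r_k$. To describe one iteration, we drop the index $k$ and mark the next iterate by $+$. Let $e=p/\|p\|$ and write

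$$g=-a(e+t),\qquad y=a(1-\eta)(e+w),\qquad z=a(1-\eta)(\gamma e+w),\qquad t,w\perp e.\tag{2.4}$$

Here $a>0$, $\eta=g_+^Tp/g^Tp\le\sigma_2$ and $\gamma=s^Tz/s^Ty\ge1$. For DPR+ we have $\gamma=1$. Set

$$u=r-1,\qquad\tau=r\|t\|,\qquad R=(1-\eta)r,\qquad A=CR^2(\gamma^2+\|w\|^2)-\gamma R .$$

**Lemma 2.2.** *Let $g_+\ne0$, and let $\varphi$ be the angle between $-g_+$ and $e$. Then*

$$p_+=-g_++b\|g_+\|e,\qquad b=\left[A\cos\varphi+R\,\frac{w^Tg_+}{\|g_+\|}\right]_+,\qquad (u_+,\tau_+)=b(\cos\varphi,\sin\varphi).\tag{2.5}$$

*If $\eta\le0$, then $u_+\le0$. If $\eta>0$, then $g_+=-a\eta(e-m)$ with $\|m\|=\tan\varphi$, and*

$$(1-\eta)w=t+\eta m,\qquad u_+=\frac{[A+Rw^Tm]_+}{1+\|m\|^2},\qquad\tau_+=u_+\|m\|.\tag{2.6}$$

**Proof.** Since $\|g\|^2=a\|p\|/r$, we have $z/\|g\|^2=R(\gamma e+w)/\|p\|$. Substitution in (2.2) gives the formula for $p_+$. The component of $p_+/\|g_+\|$ along $-g_+$ is $r_+$, and its orthogonal component has length $\tau_+$. This proves (2.5). The remaining assertions follow from $g_+=-a(\eta e+t-(1-\eta)w)$. □

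## 3. Convergence analysis

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz, for some constants with $L/\mu=\kappa>1$.

We denote the class of these functions, in all dimensions, by $\mathcal F_\kappa$, and put

$$T=\frac{\kappa-1}{2\sqrt\kappa},\qquad\varepsilon=1-C(1+T^2)=1-C\frac{(\kappa+1)^2}{4\kappa},\qquad \Gamma_T(v)=1+3\,\frac{\sqrt{1+T^2}-\sqrt{1+v^2}}{T}.$$

Then $\varepsilon>0$ exactly when $\kappa<\kappa_C$. For $C<1$, the value of $T$ at $\kappa_C$ is $T_C=\sqrt{(1-C)/C}<\sqrt3$.

The next lemma is the extension theorem of Wells, applied to $f-\frac{L+\mu}4\|x\|^2$. See [20] for its use in optimization.

**Lemma 3.1** ([18,19]). *Let $(x_i,f_i,g_i)$ be any family of data with distinct points $x_i\in\mathbb R^n$. There is a $\mu$-strongly convex function with $L$-Lipschitz gradient having these values and gradients if and only if, for all $i,j$,*

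$$\left|f_j-f_i-\tfrac12(g_i+g_j)^T\Delta x\right|\le\frac{(L+\mu)\Delta x^T\Delta g-\mu L\|\Delta x\|^2-\|\Delta g\|^2}{2(L-\mu)},\tag{3.1}$$

*where $\Delta x=x_j-x_i$ and $\Delta g=g_j-g_i$.*

**Lemma 3.2.** *Under Assumption 1, every step satisfies $\|w\|\le T$ and $1\le\gamma\le\Gamma_T(\|w\|)<4$.*

**Proof.** Let $c=s^Ty/\|s\|^2$, so that $y=c\|s\|(e+w)$ and $(\gamma-1)c\|s\|^2\le|\theta|$. For consecutive iterates the left side of (3.1) is $|\theta|/6$. Hence

$$0\le\gamma-1\le\frac{3}{L-\mu}\Big(L+\mu-\frac{\mu L}{c}-c(1+\|w\|^2)\Big)\le\frac{3}{L-\mu}\Big(L+\mu-2\sqrt{\mu L(1+\|w\|^2)}\Big).$$

The last expression equals $\Gamma_T(\|w\|)-1$. It is less than $3$, and it is nonnegative only if $\|w\|\le T$. □

In particular, $\mu\le\delta_k\le4L$ for $k\ge1$. Thus every function in $\mathcal F_\kappa$ meets all the hypotheses of [9, Theorem 3.2].

**Lemma 3.3.** *Under Assumption 1, an infinite run of either method with $\sup_kr_k<\infty$ converges linearly to the minimizer.*

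**Proof.** Strong convexity and $f_+\le f$ give $\mu\|s\|^2/2\le-g^Ts$. Therefore $1-\eta=y^Ts/(-g^Ts)\le2\kappa$. By Lemma 3.2, the quantities $R$, $A$ and $b$ are bounded, and hence so is $\|p_k\|/\|g_k\|$. Lemma 2.1 now gives $a_k\ge c\|g_k\|$ for some $c>0$. By (2.3),

$$f_k-f_{k+1}\ge\frac{\sigma_1(1-\sigma_2)}{L}a_k^2\ge\frac{2\sigma_1(1-\sigma_2)c^2}{\kappa}(f_k-\min f).\qquad\square$$

Exact line searches give $r_k=1$, so they yield linear convergence for every $\kappa$. We now treat inexact searches. A run that stops at the minimizer is counted as linearly convergent.

**Theorem 3.1.** *Let $1/4<C<1$ and $1<\kappa<\kappa_C$. There is $\bar\sigma(C,\kappa)>0$ such that every run of DPR+ on $\mathcal F_\kappa$ with $\sigma_2\le\bar\sigma$ converges linearly. For fixed $C$ and $\kappa\uparrow\kappa_C$, one can take $\bar\sigma=(1-o(1))\,\varepsilon^2/(4T^2)$.*

**Proof.** Write $\sigma=\sigma_2$, and put $\nu=\sqrt{\varepsilon/2}$ and $B=\sqrt{\nu^2+T^2(1+\nu)^2}$. By Lemma 3.3, it suffices to show that every step preserves the property

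$$u\le\nu\qquad\text{or}\qquad u^2+\tau^2\le B^2,\tag{3.2}$$

which holds initially. Suppose that a step destroys it. Then $0<\eta\le\sigma$, $u_+>\nu$ and

$$B<b\le A\cos\varphi+R\|w\|\sin\varphi.\tag{3.3}$$

*Step I. The case $u\le\nu$.* Here $R\le1+\nu$ and $A\le(1-\varepsilon)R^2-R$. This bound is convex in $R$, vanishes at $R=0$, and equals $\nu+\nu^2-\varepsilon(1+\nu)^2\le\nu$ at $R=1+\nu$. Thus $A\le\nu$ and $R\|w\|\le(1+\nu)T$. The Cauchy–Schwarz inequality gives $b\le B$, contrary to (3.3).

*Step II. The case $u>\nu$, $u^2+\tau^2\le B^2$.* Now $r,\tau,|A|$ and $b$ are bounded by absolute constants, and $M:=\tan\varphi\le b/\nu$. Moreover,

$$\begin{aligned}C(r^2+\tau^2)-r-u&=C(1+u^2+\tau^2)-1-2(1-C)u\\&\le C(1+B^2)-1-2(1-C)\nu=\nu^2-\varepsilon(1+\nu)^2\le-\varepsilon/2 .\end{aligned}$$

By (2.6), $R\|w\|\le\tau+r\sigma M$. Since $(1-\sigma)r\le R\le r$, it follows that $A\le u-\varepsilon/2+K\sigma(1+M)$ for an absolute constant $K$. Insert these bounds in (3.3) and use $u\cos\varphi+\tau\sin\varphi\le B$. After division by $\cos\varphi$, we obtain

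$$\varepsilon/2<K\sigma(1+M)+r\sigma M^2.\tag{3.4}$$

Since $M=O(\varepsilon^{-1/2})$, this is impossible when $\sigma/\varepsilon^2$ is sufficiently small.

*Step III. The constant.* Consider any sequence of steps destroying (3.2), with $\kappa\uparrow\kappa_C$ and $\sigma=O(\varepsilon^2)$. Then $\sigma(1+M)=O(\varepsilon^{3/2})$, so (3.4) gives $r\sigma M^2\ge(1-o(1))\varepsilon/2$. In particular $M\to\infty$, and (3.3) yields $B<b\le\tau+o(1)$.

Since $u^2+\tau^2\le B^2$ and $B\to T_C$, we conclude that $r\to1$ and $b\to T_C$. Thus $rM^2\le(2+o(1))T^2/\varepsilon$, and $\sigma\ge(1-o(1))\varepsilon^2/(4T^2)$. □

**Theorem 3.2.** *There are absolute constants $T_0,K>0$ with the following property. If $1/4<C<1$, $T\le T_0$ and*

$$1-C\ge\tfrac32T+KT^{4/3},$$

*then every run of MSPR on $\mathcal F_\kappa$ converges linearly, for all $0<\sigma_1<\sigma_2<1$.*

**Proof.** Put $\nu=T^{2/3}$ and $X=(1+\nu)\Gamma_T(0)=1+\nu+\frac32T+O(T^{4/3})$. We show that $u\le\nu$ implies $u_+\le\nu$. We may assume that $\eta>0$, so that $0<\gamma R\le X$ and $R\|w\|\le(1+\nu)T$. Then

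$$A+Rw^Tm\le[CX^2-X]_++(1+\nu)^2T^2\Big(1+\frac1{4\nu}\Big)+\nu\|m\|^2 .$$

The middle term is $O(T^{4/3})$, and

$$CX^2-X\le X^2-X-(1-C)=\nu+\tfrac32T-(1-C)+O(T^{4/3}).$$

For large $K$ and small $T_0$, the first two terms therefore sum to at most $\nu$. Now (2.6) gives $u_+\le\nu$, and Lemma 3.3 applies. □

## 4. Nonconvergence results

We say that a method *fails at* $(\kappa,\sigma)$ if, for some $f\in\mathcal F_\kappa$ on $\mathbb R^2$, it has a run that converges to a nonstationary point and satisfies

$$0\le\eta_k\le\sigma,\qquad f_{k+1}-f_k\le\tfrac12g_k^Ts_k\qquad\text{for all }k.$$

Such a run satisfies the strong Wolfe conditions whenever $\sigma_1\le1/2$ and $\sigma_2\ge\sigma$.

Given $g_0\neq0$ and $p_0=-g_0$, a choice of the triples $(\eta_k,w_k,\gamma_k)$ determines vectors $g_k,p_k$ through (2.2) and (2.4), without reference to a function. We call the result a *formal orbit*. Lemmas 2.1 and 2.2 apply to formal orbits.

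We first show that a large value of $r$ can trap the iteration. The mechanism is related to that of [13].

**Lemma 4.1.** *Let $0<\eta\le1/8$. Suppose that a formal orbit in $\mathbb R^n$ satisfies*

$$t_k\ne0,\qquad r_k\ge128\,\eta^{-4}(1+\|t_k\|^2)\tag{4.1}$$

*at $k=k_0$. Suppose also that $\eta_k=\eta$, $\gamma_k=1$ and $\|w_k\|\le\|t_{k_0}\|/2$ for all $k\ge k_0$. Then $a_{k+1}\le2\eta a_k$ for $k\ge k_0$, and $g_k$ converges to a nonzero vector.*

**Proof.** Assume inductively that (4.1) holds and $\|t\|\ge\|t_{k_0}\|$. By (2.6),

$$\|t\|/(2\eta)\le\|m\|\le2\|t\|/\eta .$$

Since $C>1/4$, we have $CR^2\|w\|^2+Rw^Tm\ge-\|m\|^2$. Since $r\ge16$ and $7r/8\le R\le r$, we also have $CR^2-R\ge r^2/8$. Hence

$$r_+\ge\frac{CR^2-R}{1+\|m\|^2}\ge\frac{\eta^2r^2}{32(1+\|t\|^2)}\ge\frac{4r}{\eta^2}.$$

Furthermore, $\|t_+\|=\|m\|(1-1/r_+)$ lies between $\|m\|/2$ and $\|m\|$. Thus (4.1) persists, $\|t_+\|\ge2\|t\|$, and

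$$a_+=a\eta\sqrt{\frac{1+\|m\|^2}{1+\|t_+\|^2}}\le2\eta a .$$

For $k\ge k_0$, the ratios $\|y_k\|/\|g_k\|\le\sqrt{(1+\|w_k\|^2)/(1+\|t_k\|^2)}$ are less than one and summable. Therefore $g_k$ has a nonzero limit. □

Next we realize formal orbits by functions in $\mathcal F_\kappa$. Put $\lambda=\sqrt{1+T^2}$ and $c_T=T/(120\lambda^3)$.

**Lemma 4.2.** *Let $0<\sigma\le1/2$ and $q>0$. Suppose that there are finite formal orbits in $\mathbb R^2$ whose steps satisfy*

$$0\le\eta_k\le\sigma,\qquad1\le\gamma_k\le\Gamma_T(\|w_k\|)-q,\qquad a_{k+1}\le c_Tq\,a_k,\tag{4.2}$$

*and which end with $0<\|t\|\le T$ and with $r$ arbitrarily large. Then MSPR fails at $(\kappa,\sigma)$. If all $\gamma_k=1$, then so does DPR+.*

**Proof.** Let $\eta=\min\{\sigma,1/8,c_Tq/2\}$. Take one of the orbits whose last state satisfies (4.1), and continue it with the triple $(\eta,0,1)$. By Lemma 4.1, the infinite orbit satisfies (4.2), and $g_k$ has a nonzero limit.

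Put $\mu=\lambda-T$ and $L=\lambda+T$, so that $\mu L=1$ and $L/\mu=\kappa$. Starting from arbitrary $x_0$ and $f_0$, define

$$s_k=\|y_k\|e_k,\qquad\theta_k=(\gamma_k-1)s_k^Ty_k,\qquad f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k-\tfrac16\theta_k .$$

By (4.2), $\|w_k\|<T$ and $q<3$. Hence $a_k/2\le\|s_k\|\le\lambda a_k$, and $\|s_{k+1}\|/\|s_k\|\le2\lambda c_Tq<1/2$. Consequently,

$$\sum_{k>i}\|s_k\|\le\omega\|s_i\|,\qquad\omega:=\frac{qT}{30\lambda^2}<1 .$$

In particular, the points $x_k$ are distinct. By scaling $g_0$, we arrange that all $\|s_k\|\le1$.

We verify (3.1), which is symmetric in $i$ and $j$. For $j=i+1$, its right side minus its left side equals

$$\tfrac16\,s_i^Ty_i\big(\Gamma_T(\|w_i\|)-\gamma_i\big)\ge\frac{q}{6\lambda}\|s_i\|^2.\tag{4.3}$$

For general $j>i$, the expression inside the absolute value is

$$\frac12\sum_{i\le k<l<j}(y_k^Ts_l-y_l^Ts_k)-\frac16\sum_{i\le k<j}\theta_k .$$

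Since $\|y_k\|=\|s_k\|$ and $0\le\theta_k\le3\|s_k\|^2$, its modulus is at most $\theta_i/6+2\omega\|s_i\|^2$.

The vectors $\Delta x$ and $\Delta g$ differ from $s_i$ and $y_i$ by at most $\omega\|s_i\|$. So the right side of (3.1) differs from its value for $j=i+1$ by at most

$$\frac{(2\lambda+2)(2\omega+\omega^2)}{4T}\|s_i\|^2\le\frac{3\lambda\omega}{T}\|s_i\|^2 .$$

The total loss is at most $5\lambda\omega\|s_i\|^2/T=q\|s_i\|^2/(6\lambda)$, which is covered by (4.3).

Lemma 3.1 now provides $f\in\mathcal F_\kappa$ interpolating the data. Formula (2.1) reproduces the prescribed $\gamma_k$, and $f_{k+1}-f_k\le\frac12(1+\eta_k)g_k^Ts_k\le\frac12g_k^Ts_k$. Thus the orbit is a run, and $x_k$ converges to a nonstationary point. □

We use two kinds of steps in the plane. Choose a unit vector $e^\perp\perp e$ with $t=\|t\|e^\perp$.

*Type I.* When $r=1$, take $\eta=0$, $\gamma=1$ and $w=(\|t\|+h)e^\perp$ with $h>0$. Then $g_+=ah\,e^\perp$, and (2.5) gives $r_+=1$ and $\tau_+=\tau+h$. Starting from the initial state $(r,\tau)=(1,0)$, we can thus reach $(1,S)$ for any $S>0$. Along the way, $\|w\|\le S$ and the ratios $a_+/a\le h$ are as small as we wish.

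*Type II.* Given $M,\eta>0$ and $\gamma\ge1$, take $(1-\eta)w=(\|t\|+\eta M)e^\perp$. Then $a_+/a\le\eta\sqrt{1+M^2}$, and (2.6) reads

$$u_+=\frac{[A+(\tau+r\eta M)M]_+}{1+M^2},\qquad\tau_+=Mu_+,\qquad A=C\big(\gamma^2R^2+(\tau+r\eta M)^2\big)-\gamma R.\tag{4.4}$$

**Theorem 4.1.** *Fix $C>1/4$ and a compact set $I\subset(0,\infty)$. There are $K,\sigma_0>0$ such that both DPR+ and MSPR fail at $(\kappa,\sigma)$ whenever $T\in I$, $0<\sigma\le\sigma_0$ and*

$$\varepsilon\le2T\sqrt\sigma-K\sigma^{3/4}.$$

**Proof.** We take $\gamma=1$ throughout. Let $S=T-K_1\sigma^{3/4}$, where $K_1$ is chosen below and $\sigma_0\le1/2$ is then taken so small that $S>0$. Use steps of Type I to reach $(r,\tau)=(1,S+\sigma^{3/4})$. Continue with steps of Type II, with

$$\eta=\eta(M)=\min\{\sigma,\;2S\sqrt\sigma/M^2\},$$

choosing $M$ so that $\|t_+\|=S$. We check (4.2) first, and then show that such choices exist and give $r_k\to\infty$.

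*Step I. Admissibility.* We have $\eta M=\sqrt{\eta\cdot\eta M^2}\le\sqrt{2T}\sigma^{3/4}$. So all steps satisfy $\|w\|\le S+K_2\sigma^{3/4}$ and $a_+/a\le K_2\sigma^{3/4}$, where $K_2$ depends only on $I$. For $0\le v\le T$, we have $\Gamma_T(v)-1\ge(T-v)/\lambda$. Therefore (4.2) holds with $q=(K_1-K_2)\sigma^{3/4}/\lambda$, once $K_1$ is large enough in terms of $I$.

*Step II. The first step of Type II.* For a current state $(u,\tau)$ and $v>0$, put $M=S(1+v)/v$, $\eta=\eta(M)$ and

$$F(v)=v(1+M^2)-A-(\tau+r\eta M)M .$$

By (4.4), a zero of $F$ gives $u_+=v$ and $\tau_+=Sr_+$, as required. The function $F$ is continuous and $A$ is bounded as $v$ varies. Also, $F(v)\to+\infty$ as $v\to\infty$. At the first state,

$$F(v)=v+M(Sv-\sigma^{3/4})-A-\eta M^2\to-\infty\qquad(v\downarrow0).$$

Hence a positive zero exists.

*Step III. Growth of $r$.* At later states, $u>0$ and $\tau=Sr$. For $v=u$ we have $\tau=uM$, so $-F(u)=A-u+r\eta M^2$. Put $\varepsilon_S=1-C(1+S^2)$ and $\xi=u/r=S/M$. Since $A\ge C(1+S^2)r^2-2C\sigma r^2-r$, we obtain

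$$-F(u)/r^2\ge\xi^2+(1-\xi)\min\{\sigma S^2/\xi^2,\;2S\sqrt\sigma\}-\varepsilon_S-2C\sigma .$$

If $\xi^2\ge2S\sqrt\sigma$, the first two terms sum to at least $2S\sqrt\sigma$. Otherwise, the inequality $\xi^2+\sigma S^2/\xi^2\ge2S\sqrt\sigma$ shows that they sum to at least $2S\sqrt\sigma-(2S\sqrt\sigma)^{3/2}$. In both cases,

$$-F(u)/r^2\ge2T\sqrt\sigma-\varepsilon-K_3\sigma^{3/4},$$

where $K_3$ depends only on $C$ and $I$.

Take $K>K_3$. Then $F(u)<0$ at every state with $u>0$ and $\tau=Sr$, so we can choose $u_+>u$. If $u_k$ had a finite limit, joint continuity in $(u,v)$ would give $F(u)=0$ at the limiting state. Hence $r_k\to\infty$, and Lemma 4.2 applies. □

Let $\sigma^*(C,\kappa)$ be the supremum of those $\sigma_2\in(0,1)$ for which all runs of DPR+ on $\mathcal F_\kappa$, with any $\sigma_1\in(0,\sigma_2)$, converge to the minimizer. We set $\sigma^*=0$ if there is no such $\sigma_2$.

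**Corollary 4.1.** *Let $C>1/4$ and $\kappa>1$. Then*

$$\sigma^*(C,\kappa)>0\iff C<\frac{4\kappa}{(\kappa+1)^2}.$$

*For fixed $C\in(1/4,1)$ and $\kappa\uparrow\kappa_C$,*

$$\sigma^*(C,\kappa)\sim\frac{\kappa}{(\kappa-1)^2}\left(1-C\frac{(\kappa+1)^2}{4\kappa}\right)^2 .$$

**Proof.** If $\varepsilon\le0$, Theorem 4.1 applies for all small $\sigma$. If $\kappa\uparrow\kappa_C$, it eventually applies with $\sigma=c\,\varepsilon^2/(4T^2)$ for any fixed $c>1$. Theorem 3.1 gives the opposite bounds. □

We turn to the effect of the modified secant equation. Let $\tilde\kappa_C$ be the supremum of those $\kappa$ for which some $\sigma_2>0$ makes all runs of MSPR on $\mathcal F_\kappa$, with any $\sigma_1\in(0,\sigma_2)$, converge to the minimizer.

**Theorem 4.2.** *For every $C\in(1/4,1)$,*

$$1<\tilde\kappa_C<\kappa_C\qquad\text{and}\qquad\tilde\kappa_C\le\Big(\frac{2C+1}{4C-1}\Big)^2 .$$

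*As $C\uparrow1$, we have $\tilde\kappa_C-1\sim\frac43(1-C)$, whereas $\kappa_C-1\sim2\sqrt{1-C}$.*

**Proof.** *Step I. A criterion for failure.* Letting $\eta\downarrow0$ in a step of Type II gives a *limiting step*. It obeys (4.4) with $\eta=0$, and has $\|w\|=\tau/r$ and $a_+/a=0$. Any finite sequence of limiting steps with $\gamma\le\Gamma_T(\tau/r)-2q$ can be approximated by true steps satisfying (4.2), for any $\sigma>0$.

Suppose that steps of Type I and limiting steps, all with $\gamma<\Gamma_T(\|w\|)$, lead to a state $(r,\tau)$ with $\tau>0$. Suppose also that some $\gamma\ge1$ satisfies

$$\gamma<\Gamma_T(\tau/r),\qquad C\gamma r>1,\qquad P(r)>r,\quad\text{where }P(x)=C\gamma^2x^2-\gamma x+1+C\tau^2.\tag{4.5}$$

The limiting step with $M=\tau/A$ gives $(r_+,\tau_+)=(P(r),\tau)$; here $A=P(r)-1>0$. For $x\ge r$, the derivative of $P(x)-x$ exceeds $\gamma-1\ge0$. Repeating this step with the same $\gamma$ therefore gives $r_k\to\infty$, while $\Gamma_T(\tau/r_k)$ increases. One value of $q$ thus serves for all steps. By Lemma 4.2, MSPR fails at $(\kappa,\sigma)$ for every $\sigma>0$.

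*Step II. The explicit bound.* Since $\Gamma_T(0)=(4\sqrt\kappa-2)/(\sqrt\kappa+1)$, the inequality $\sqrt\kappa>(2C+1)/(4C-1)$ means that $C\Gamma_T(0)>1$. In that case (4.5) holds at $(1,S)$ for small $S>0$ and any $\gamma\in(1/C,\Gamma_T(S))$. This proves the explicit upper bound, which equals $1+(\frac43+o(1))(1-C)$.

Theorem 3.2 gives $\tilde\kappa_C>1$. It also gives the matching asymptotic lower bound, because $T\sim(\kappa-1)/2$ as $\kappa\downarrow1$.

*Step III. The inequality $\tilde\kappa_C<\kappa_C$.* We first compute at $T=T_C$, where $1/C=1+T^2$. From $(1,T)$, the limiting step with $\gamma=M=1$ leads to $(r,\tau)=(1+T/2,\,T/2)$. At this state take $\gamma=\Gamma_T(\tau/r)$. Then

$$X:=\gamma r-\frac1C=T\Big(\frac12+E-T\Big),\qquad E=\frac{3\,(r-1/(4r))}{\sqrt{1+T^2}+\sqrt{1+\tau^2/r^2}},$$

$$\frac{P(r)-r}{C}=X(X+1+T^2)+\frac{T^2}4-\frac T2(1+T^2).\tag{4.6}$$

If $T\le1$, then $E\ge(9/4+3T/2)/(2+3T/2)>1$. So $X>T/2$, and (4.6) is positive.

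If $1<T<\sqrt3$, then $r>3/2$ and $\tau/r<0.47$. Hence $E\ge(2.5+1.5T)/3.11\ge T-0.1$, and $X\ge0.4T$. Now (4.6) is at least $T\big(0.41T-0.1(1+T^2)\big)>0$.

Thus the last two inequalities of (4.5) hold in both cases. After a slight decrease of $\gamma$, all three hold. By continuity, they remain valid when we start from $(1,S)$ and take $S<T<T_C$ sufficiently close to $T_C$. The preceding steps then satisfy $1<\Gamma_T(\|w\|)$, and Step I gives failure for some $\kappa<\kappa_C$. □

The functions constructed so far depend on $\sigma$ and need not be twice differentiable. For large $\kappa$, a single quadratic serves for all tolerances.

**Theorem 4.3.** *For every $C>1/4$ there is $\kappa_0(C)$ with the following property. Let $f$ be a strictly convex quadratic on $\mathbb R^n$ whose Hessian has condition number $\kappa\ge\kappa_0(C)$, and let $0<\sigma\le1/8$. There are numbers $\eta_k\in[-\sigma,\sigma]$ and a nonempty open set of starting points from which both methods, taking $1-\eta_k$ times the exact step, converge to a nonstationary point. These steps satisfy the strong Wolfe conditions if $\sigma_1\le(1-\sigma)/2$ and $\sigma_2\ge\sigma$.*

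**Proof.** The last assertion follows from $f_+-f=\frac12(1+\eta)g^Ts$. For the rest, it suffices to find one finite run with $|\eta_k|\le\sigma$ that ends with

$$\|t\|>2T,\qquad r>128\sigma^{-4}(1+\|t\|^2).\tag{4.7}$$

Indeed, these inequalities persist for nearby starting points in $\mathbb R^n$ with the same $\eta_k$. Lemma 4.1 then applies with $\eta=\sigma$, because $\|w_k\|\le T$.

Restricting to an invariant plane and scaling, we assume that the Hessian is $H=\operatorname{diag}(1,\kappa)$. Write $e=(\cos\psi,\sin\psi)$, with $\psi$ taken modulo $\pi$, and regard $t,w,m$ as signed coordinates along $(-\sin\psi,\cos\psi)$. Then

$$w=w(\psi)=\frac{(\kappa-1)\tan\psi}{1+\kappa\tan^2\psi}.$$

Put $\chi=w(\psi)-t$. By Lemma 2.2, a step with $\eta=\chi/(m+w)>0$ and $N:=A+Rwm>0$ gives

$$r_+=1+\frac{N}{1+m^2},\qquad t_+=-m\Big(1-\frac1{r_+}\Big),\qquad\psi_+=\psi-\arctan\frac m{1+N}.\tag{4.8}$$

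Call a state $(r,t,\psi)$ with $\chi=0$ *attainable* if it is a limit of states with $\chi>0$ and also of states with $\chi<0$, each produced by a finite run with $|\eta_k|\le\sigma$.

*Step I. Propagation.* At an attainable state, let $\Phi(m)$ be the state (4.8) computed with $R=r$. If $N>0$ and $m\ne-w$, then $\Phi(m)$ is a limit of states produced by such runs. To see this, approach the given state with $\chi$ having the sign of $m+w$, so that $\eta\downarrow0$.

Suppose that $N>0$ on an interval of $m$, and that $\chi_+$ has opposite signs at its ends. Since $\chi_+$ is analytic in $m$, it changes sign at an isolated zero $m^*$. Then $\Phi(m^*)$ is attainable.

*Step II. A first attainable state.* All asymptotics below refer to $\kappa\to\infty$ and do not involve $\sigma$. Start with $\tan\psi_0=-\kappa^{-3/10}$. An exact step gives the linear conjugate gradient direction, so $r_1=1$, $\chi_1=0$ and $\tan\psi_1=\kappa^{-7/10}$.

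In the orthonormal frame determined by $e_0$, a positive multiple of $H$ is

$$\hat H=\begin{pmatrix}1&v\\v&\zeta\end{pmatrix},\qquad v^2\sim\kappa^{3/5},\qquad\zeta-v^2\sim\kappa^{1/5}.$$

For $g_0=(-1,0)$ and small $\eta_0=\eta$ of either sign, (2.2) gives

$$g_1=(-\eta,(1-\eta)v),\qquad p_1=\big(v^2+\eta(C(1+v^2)-2v^2)+O(\eta^2),\,-(1-\eta)v\big).$$

Hence $\det(g_1,\hat Hp_1)=\eta v\big(\zeta-C(1+v^2)\big)+O(\eta^2)$. The factor $\zeta-C(1+v^2)=(1-C)v^2+(\zeta-v^2)-C$ is nonzero for large $\kappa$. The determinant is a negative multiple of $\chi_1$, so $\chi_1$ changes sign at $\eta=0$. The state reached by the exact step is therefore attainable.

*Step III. Growth of $r$.* At this state $w\sim\kappa^{3/10}$, and $N\sim C\kappa^{3/5}$ uniformly for $|m|\le1$. At $m=\pm1$ we have $\psi_+\sim\mp\kappa^{-3/5}/C$. So $w(\psi_+)\sim\mp\kappa^{2/5}/C$, while $|t_+|\le1$. Step I gives an attainable state with

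$$r_2\ge\kappa^{3/5}/10,\qquad|w(\psi_2)|\le1,\qquad\psi_2=O(\kappa^{-3/5}).$$

The last two estimates imply $|\psi_2|\le(1+o(1))/\kappa$.

From now on use $|m|\le3$. As long as $r\ge r_2$ and $|\psi|\le2/\kappa$, we have, for large $\kappa$,

$$|w|\le2,\qquad N\ge Cr^2-7r\ge r^2/5,\qquad r_+\ge2r,\qquad|\psi_+-\psi|\le15/r^2 .$$

The total change of $\psi$ is at most $20/r_2^2=O(\kappa^{-6/5})$, so the bound $|\psi|\le2/\kappa$ persists. Consequently $\chi_+=w(\psi_+)+m(1-1/r_+)$ has opposite signs at $m=\pm3$. By Step I, there are attainable states with $|w|\le2$ and $r$ arbitrarily large.

Finally take $m=4T$. As $r\to\infty$, the state $\Phi(m)$ has $r_+\to\infty$ and $|t_+|\to4T$. It therefore satisfies (4.7) for large $r$, and so do the runs that approximate it closely enough. □

## 5. Conclusions and future research

The term that secures sufficient descent in the Polak–Ribière formula bounds $-g_k^Tp_k/\|g_k\|^2$ from below, but it also allows this ratio to grow without bound. For DPR+ on $\mathcal F_\kappa$, a small Wolfe tolerance prevents the resulting failure exactly when $C<4\kappa/(\kappa+1)^2$. For $C<1$, the modified secant equation strictly reduces the range of condition numbers on which convergence can be guaranteed. These are worst-case statements over admissible Wolfe steps, and we make no claim about how often a particular line search code selects such steps.

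Two thresholds remain undetermined. We have found $\tilde\kappa_C$ only to leading order as $C\uparrow1$. For quadratics, the critical condition number lies between $\kappa_C$ and the constant $\kappa_0(C)$ of Theorem 4.3, which we have not optimized.
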